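\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage{sectsty}
\sectionfont{\centering\normalfont\scshape}
\subsectionfont{\centering\normalfont}
\newtheorem{tm}{\textsc{Theorem}}
\newtheorem{lm}{\textsc{Lemma}}
\newtheorem{prop}{\textsc{Proposition}}
\newtheorem{corollary}{\textsc{Corollary}}
\newtheorem{df}{\textsc{Definition}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{\large\bf When Do Border-Type Inequalities Characterize Joint Posterior Beliefs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study joint distributions of posterior beliefs when the state space is finite, the prior is not fixed, and each agent forms a belief about her own partition of the states. For disjoint events, \citet{LA23} characterized feasibility by a version of Border's inequalities. We determine all systems of partitions that admit such a characterization. If the states satisfy an exchange property and avoid one $3\times3$ pattern, unit bets on events characterize feasibility. Otherwise no bounded number of distinct bets per agent does, even for independent beliefs and arbitrary stakes. With one event per agent, the first case holds exactly for delta-matroids. For any other fixed system with one event per agent, the worst-case error left by $k$ bets has order $1/k$, or $1/k^2$ for independent beliefs. We also prove the corresponding dichotomy for auctions with one quantity per bidder and a polytope of feasible allocations.
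\end{abstract}

\section{Introduction}

Three players sit at a round table, and each is dealt a card face down. Each receives some private information and forms a belief about the event that her card differs in color from her left neighbor's. Can the three beliefs be independent, each equal to $0.1$ or $0.9$ with equal probability? They cannot. The number of these events that occur is always even. If each player guesses her more likely outcome, then half of the time the guesses have odd parity, so someone is wrong. Yet the expected number of wrong guesses is only $0.3$.

The inequalities of \citet{BO91} rest on the same kind of counting. \citet{LA23} showed that when the agents' events are disjoint and exhaustive, his belief-based version of them, the Border$^*$ inequalities, detects every infeasible distribution. The events above overlap, so that theorem does not apply. Nor can it extend to all events: when three agents forecast the same event, \citet*{ABST21} found by computer an infeasible distribution that passes all their indicator tests. In this paper we find exactly how far the theorem extends.

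We let each agent have an arbitrary partition of a finite state space. A \emph{guessing inequality} has each agent name an event as a function of her belief. It compares the expected number of correct guesses with the number that can be correct at once. Our main result, Theorem \ref{tm1}, says that these inequalities characterize feasibility if and only if the state space has an exchange property and contains no pattern that we call a staircase. Both conditions can be checked by inspecting pairs and triples of states.

When either condition fails, a richer finite set of stakes does not help. For every $k\ge2$ we construct an infeasible distribution of independent beliefs, with at most $k+1$ beliefs per agent, that passes every test using at most $k$ distinct bets per agent. There is therefore no intermediate case.

We then interpret the theorem in three settings. With one event per agent, the good state spaces are the delta-matroids. They include disjoint events, the card game above, and the events of being matched in an arbitrary graph. With two agents, the forbidden pairs of outcomes must form rectangles with no common row or column. When all agents forecast the whole state, a bounded number of bets suffices only for two agents and two states.

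Two further results use the same constructions. Theorem \ref{tm2} treats auctions with one quantity per bidder and any polytope of feasible allocations. Either three stakes per bidder suffice or no bounded number does, and the edges of the polytope decide which. Theorem \ref{tm3} gives the exact order of the error left by $k$ bets when each agent has one event.

Section 2 contains the model and the main theorem. Section 3 turns to auctions, and Section 4 to independence and approximation. Section 5 compares the results with earlier work. The remaining proofs are in the Appendix.

\section{A Card Game Model}

There is a set $N=\{1,\dots,n\}$ of agents, $n\ge2$. Agent $i$ has a finite set $Z_i$ of outcomes. The \emph{state space} is a nonempty set $\Omega\subseteq Z_1\times\dots\times Z_n$, and every outcome occurs in some state. Any finite state space with one partition per agent takes this form once we merge states that no agent distinguishes.

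Let $Y_i(\omega)\in\R^{Z_i}$ be the indicator vector of $\omega_i$, and let $Y=(Y_1,\dots,Y_n)$. Put
\[
X_i=\conv Y_i(\Omega),\qquad X=X_1\times\dots\times X_n,\qquad P=\conv Y(\Omega).
\]
Thus $X_i=\Delta(Z_i)$ is the set of agent $i$'s beliefs.

A \emph{game} consists of a prior $\mu$ on a product $T=T_1\times\dots\times T_n$ of measurable type spaces and a measurable outcome function $q:T\to\Delta(\Omega)$. Its \emph{reduced form} is $Q_i(t_i)=\E_q[Y_i\mid t_i]$, the posterior of type $t_i$ about her own outcome. Every information structure is a game, with $q$ the conditional law of the state given the signals.

\begin{df}
$\nu\in\Delta(X)$ is \emph{feasible} if it is the law $Q_\#\mu$ of $(Q_1(t_1),\dots,Q_n(t_n))$ in some game.
\end{df}

A \emph{bet} for agent $i$ is a vector $g_i$ that pays $g_i\cdot Y_i(\omega)$. For a profile $g$ of bets write
\[
\langle g,\omega\rangle=\sum_i g_i\cdot Y_i(\omega),\qquad
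h(g)=\max_{\omega\in\Omega}\langle g,\omega\rangle,\qquad
M(g)=\{\omega\in\Omega:\langle g,\omega\rangle=h(g)\}.
\]
A \emph{scheme} $f$ on $T$ assigns a bet $f_i(t_i)$ to each type, with each $f_i$ bounded and measurable. Given measurable maps $Q_i:T_i\to X_i$, a mediator who sells each bet at the price $f_i(t_i)\cdot Q_i(t_i)$ is guaranteed the expected profit
\begin{equation}\label{profit}
\pi(f;\mu,Q)=\int_T\Big[\sum_i f_i(t_i)\cdot Q_i(t_i)-h(f(t))\Big]\,d\mu(t).
\end{equation}
We write $\pi(f;\nu)$ when $T=X$, $\mu=\nu$ and $Q$ is the identity. A scheme is \emph{$k$-valued} if each $f_i$ takes at most $k$ values. The values are arbitrary and may vary from one scheme to another.

\begin{df}
$\nu\in\Delta(X)$ is \emph{$k$-consistent} if $\pi(f;\nu)\le0$ for every $k$-valued scheme $f$.
\end{df}

These definitions make sense for any maps $Y_i$ into Euclidean spaces such that the points $Y(\omega)$ are distinct vertices of $P$. We call this the case of \emph{general $Y$}. Lemmas \ref{dual}, \ref{tilt} and \ref{three} are proved in that generality, for use in Sections 3 and 4.

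\subsection{Main Result}

When two agents $i\ne j$ are fixed, $(a,b,z)$ denotes the profile with outcome $a$ for $i$, outcome $b$ for $j$, and outcomes $z$ for the others.

\begin{df}
(1) $\Omega$ has the \emph{exchange property} if for all $\omega,\omega'\in\Omega$ and all $i$ with $\omega_i\ne\omega'_i$, there is $j\in N$, possibly $j=i$, such that replacing coordinates $i$ and $j$ of $\omega$ by those of $\omega'$ gives a state.

(2) A \emph{staircase} consists of agents $i\neq j$ and states $(a_r,b_r,z)\in\Omega$, $r=1,2,3$, such that $(a_r,b_s,z)\notin\Omega$ whenever $r<s$.
\end{df}

For sets $E_i\subseteq Z_i$, let
\[
\rho(E_1,\dots,E_n)=\max_{\omega\in\Omega}\#\{i:\omega_i\in E_i\}
\]
be the largest number of these events that can occur together.

\begin{tm}\label{tm1}
The following are equivalent.
\begin{enumerate}
\item[(a)] $\Omega$ has the exchange property and contains no staircase.
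\item[(b)] A distribution $\nu\in\Delta(X)$ is feasible if and only if
\begin{equation}\label{guess}
\sum_{i\in N}\int x_i\big(E_i(x_i)\big)\,d\nu_i(x_i)\le\int\rho\big(E_1(x_1),\dots,E_n(x_n)\big)\,d\nu(x)
\end{equation}
for all measurable maps $E_i:X_i\to2^{Z_i}$.
\item[(c)] For some $k$, every $k$-consistent distribution is feasible.
\end{enumerate}
If (a) fails, then for every $k\ge2$ there is an infeasible, $k$-consistent product distribution in which each agent has at most $k+1$ beliefs.
\end{tm}

The inequalities \eqref{guess} are the guessing inequalities. They say that $\pi(f;\nu)\le0$ for the unit bets $f_i(x_i)=\one_{E_i(x_i)}$. The support size $k+1$ is the smallest possible. With at most $k$ beliefs per agent every scheme is almost surely $k$-valued, and Lemma \ref{dual} below then gives feasibility.

To prove that (a) implies (b), we cut any scheme into layers of unit bets without changing its profit. When (a) fails, we build a scheme whose ties between states force one agent's bets to form a progression of length $k+1$. A $k$-valued scheme can keep those ties only by making the progression constant. This leaves room to tilt a feasible distribution in a direction that no $k$-valued scheme detects.

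The first lemma is the no-trade duality of \citet{ABST21} and \citet{MO20}, in a quantitative form. Define
\[
e(\mu,Q)=\inf_q\sum_i\int\big\|Q_i(t_i)-\E_q[Y_i\mid t_i]\big\|_1\,d\mu_i(t_i),\qquad e(\nu)=e(\nu,\mathrm{id}).
\]

\begin{lm}\label{dual}
For general $Y$, the infimum is attained and $e(\mu,Q)=\sup_{\|f\|_\infty\le1}\pi(f;\mu,Q)$. A distribution $\nu$ is feasible if and only if $e(\nu)=0$, that is, if and only if $\pi(f;\nu)\le0$ for all schemes $f$.
\end{lm}

Call a set of states \emph{exposed} if it equals $M(g)$ for some $g$. The exposed sets are the vertex sets of the nonempty faces of $P$, and the exposed pairs correspond to its edges.

\begin{lm}\label{faces}
(1) $\Omega$ has the exchange property if and only if the two states of every exposed pair differ in at most two coordinates.

(2) $\Omega$ contains a staircase if and only if, for some $i\neq j$, there is an exposed triple $\{(a_r,b_r,z):r=1,2,3\}$ with the $a_r$ distinct and the $b_r$ distinct.
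\end{lm}

Lemmas \ref{dual} and \ref{faces} are proved in the Appendix. The next lemma provides the layers.

\begin{lm}\label{layers}
Assume (a). Let $g_i\in[0,1]^{Z_i}$ with $\max_a g_i(a)=1$ for all $i$, and let $g^s_i$ be the indicator of $\{a:g_i(a)\ge s\}$. Then $h(g)=\int_0^1h(g^s)\,ds$.
\end{lm}

\begin{proof}
For an arbitrary profile $g$, define the \emph{regrets} $c_i(a)=\max_b g_i(b)-g_i(a)$. Then $M(g)$ consists of the states with the least total regret. Call $g$ \emph{regular} if each agent has exactly one outcome of regret zero, and the positive regrets $c_i(a)$ are distinct across all pairs $(i,a)$. Regular profiles form a dense open set.

\emph{Step 1: if $g$ is regular, then $M(g)$ is a singleton.} Suppose not. The face exposed by $g$ contains an edge. After a small perturbation, $g$ is still regular and $M(g)=\{\omega,\omega'\}$. By regularity the two states cannot differ in just one coordinate. By Lemma \ref{faces}(1), we therefore have $\omega=(a,b,z)$ and $\omega'=(a',b',z)$ for some $i\ne j$, where $a\neq a'$, $b\ne b'$ and
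\[
c_i(a)+c_j(b)=c_i(a')+c_j(b').
\]
Label the states so that $c_i(a)<c_i(a')$, and hence $c_j(b')<c_j(b)$. If $c_i(a)=c_j(b')=0$, then $c_j(b)=c_i(a')>0$, contrary to regularity. By symmetry we may assume $c_i(a)>0$. Agent $i$'s outcome $a^*$ of regret zero then differs from $a$ and $a'$. Moreover,
\begin{equation}\label{missing}
(a^*,b,z)\notin\Omega\quad\text{and}\quad(a^*,b',z)\notin\Omega,
\end{equation}
because either profile would pay more than $h(g)$.

Raise $g_i(a^*)$ until some state with $i$th coordinate $a^*$ first becomes optimal. The vertices of the exposed face are now $\omega$, $\omega'$, and one or more states with $i$th coordinate $a^*$. Inside it choose a two-dimensional face $G$ containing the edge $\{\omega,\omega'\}$. The projection to $\R^{Z_i}$ maps $G$ onto the triangle with vertices $\one_a,\one_{a'},\one_{a^*}$, so it is injective on $G$. Hence $G$ has exactly one further vertex $\omega^*$.

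Both $\{\omega^*,\omega\}$ and $\{\omega^*,\omega'\}$ are edges. By Lemma \ref{faces}(1) and \eqref{missing}, $\omega^*_{-i}$ differs from each of $(b,z)$ and $(b',z)$ in exactly one coordinate. It differs from at least one of them at $j$, so it agrees with $z$. Thus $\omega^*=(a^*,b^*,z)$ with $b^*\notin\{b,b'\}$. Lemma \ref{faces}(2), applied to $G$, gives a staircase. This contradicts (a).

\emph{Step 2.} Fix the outcome of regret zero for each agent, and a strict order of the other regrets. The profiles with these data form an open convex cone $C$. By Step 1 the optimal state is locally constant on $C$, and hence constant. By continuity this state $\omega_C$ is optimal on the closure $\overline C$. There are finitely many such cones, so their closures cover all profiles.

Take $g$ as in the statement, with $g\in\overline C$. For $0<s\le1$ the regrets of $g^s$ are $\one\{c_i(a)>1-s\}$. This is a nondecreasing function of the regrets of $g$ that vanishes at zero, so $g^s\in\overline C$. Therefore
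\[
h(g)=\langle g,\omega_C\rangle=\int_0^1\langle g^s,\omega_C\rangle\,ds=\int_0^1h(g^s)\,ds.\qedhere
\]
\end{proof}

We now prepare the converse. Let $T$ be finite, fix a scheme $f$ on $T$, and put $M_t=M(f(t))$. A scheme $f'$ \emph{preserves ties} if $\langle f'(t),\cdot\rangle$ is constant on $M_t$ for every $t\in T$. For a prior $\mu$, let
\[
R(f')=\sum_{t\in T}\mu(t)\Big[\max_{\omega\in M_t}\langle f'(t),\omega\rangle-\frac1{|M_t|}\sum_{\omega\in M_t}\langle f'(t),\omega\rangle\Big].
\]

\begin{lm}\label{tilt}
Let $Y$ be general, let $k\ge2$, and let $\lambda$ be a linear functional on the schemes on $T$.

(1) Suppose that the marginals of $\mu$ have full support and that $\lambda(f')\le R(f')$ for all $k$-valued $f'$. Then there are maps $Q_i:T_i\to X_i$ such that $\pi(f;\mu,Q)=\lambda(f)$ and $\pi(f';\mu,Q)\le0$ for all $k$-valued $f'$. The distribution $\nu=Q_\#\mu$ is $k$-consistent. If $\mu$ is a product, so is $\nu$, and $e(\nu)\ge e(\mu,Q)$.

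(2) Suppose that $\lambda(f)>0$ and that $\lambda$ vanishes on every $k$-valued scheme that preserves ties. Then there is an infeasible, $k$-consistent product distribution in which agent $i$ has at most $|T_i|$ beliefs.
\end{lm}

\begin{proof}
(1) Let $Q^0$ be the reduced form of the game that draws the state uniformly from $M_t$. Then $\pi(f;\mu,Q^0)=0$, and $\pi(f';\mu,Q^0)\le-R(f')$ for every $f'$. Write
\[
\lambda(f')=\sum_i\sum_{t_i}\mu_i(t_i)\,f_i'(t_i)\cdot\Lambda_i(t_i)
\]
and set $Q=Q^0+\Lambda$. Formula \eqref{profit} gives $\pi(f';\mu,Q)=\pi(f';\mu,Q^0)+\lambda(f')$, which proves both claims about profits.

To see that $Q_i(t_i)\in X_i$, use the $2$-valued scheme that equals $v$ at type $t_i$ of agent $i$ and is zero elsewhere. It gives $v\cdot Q_i(t_i)\le\max_\omega v\cdot Y_i(\omega)$ for every $v$, as required. A $k$-valued scheme on $X$, composed with $Q$, is a $k$-valued scheme on $T$ with the same profit. So $\nu$ is $k$-consistent.

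Suppose $\mu$ is a product. Then $\nu$ is a product, and the law of $Q_{-i}$ given $t_i$ is $\nu_{-i}$. If an outcome function $q$ on $X$ has reduced form $\widehat Q$ under $\nu$, then $q\circ Q$ has reduced form $(\widehat Q_i\circ Q_i)_i$ under $\mu$. The two errors are equal, so $e(\mu,Q)\le e(\nu)$.

(2) Take $\mu$ uniform. The tie-preserving schemes form a subspace $L$. The function $R$ is continuous, positively homogeneous, invariant under translation by $L$, and positive outside $L$. The $k$-valued schemes form a finite union of subspaces $V$, one for each way of partitioning every $T_i$ into at most $k$ cells. On each $V$, both $R$ and $\lambda$ descend to $V/(V\cap L)$, where $R$ is positive away from zero. By compactness of the unit sphere, there is $\eta>0$ with $\eta\lambda\le R$ on all these subspaces. Apply (1) to $\eta\lambda$. Lemma \ref{dual} gives $e(\nu)\ge e(\mu,Q)>0$.
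\end{proof}

\begin{lm}\label{three}
Let $Y$ be general. Suppose that $\{\omega,\omega'\}$ is exposed and that $Y_i(\omega)\ne Y_i(\omega')$ for at least three agents. Then for every $k\ge2$ there is an infeasible, $k$-consistent product distribution with at most $k+1$ beliefs per agent.
\end{lm}

\begin{proof}
Let $M(g)=\{\omega,\omega'\}$ with $\|g\|_\infty\le1/2$. Put $v_i=Y_i(\omega)-Y_i(\omega')$ and suppose $v_1,v_2,v_3\ne0$. Choose $u_i$ with $u_i\cdot v_i=1$ for $i=1,2,3$. For an integer $m\ge k$, let $T_1=\{0,\dots,m\}$, $T_2=\{0,\dots,m-1\}$ and $T_3=\{0,1\}$. Every other agent $l$ has a single type and the bet $f_l=g_l$. Set
\[
f_1(t_1)=g_1+\frac{c\,t_1}{m}u_1,\qquad f_2(t_2)=g_2-\frac{c\,t_2}{m}u_2,\qquad f_3(t_3)=g_3-\frac{c\,t_3}{m}u_3.
\]
Choose $c>0$, independent of $m$, so small that $\|f\|_\infty\le1$ and $M_t\subseteq\{\omega,\omega'\}$ for all $t$. The two states are tied exactly when $t_1=t_2+t_3$, that is, on
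\[
B=\{(s,s,0),\ (s+1,s,1):0\le s<m\}.
\]

For a scheme $f'$, put $d_i(t_i)=f_i'(t_i)\cdot v_i$ and $D(t)=\sum_{i\in N}d_i(t_i)$. Thus $D(t)$ is the difference between the payouts at $\omega$ and $\omega'$. Let $\lambda(f')=d_3(0)-d_3(1)$. Then $\lambda(f)=c/m$, and
\begin{equation}\label{step}
D(s+1,s,1)-D(s,s,0)=d_1(s+1)-d_1(s)-\lambda(f').
\end{equation}
If $f'$ is $k$-valued, the walk $d_1(0),\dots,d_1(m)$ visits at most $k$ points. Delete closed subwalks until no point is repeated. At least $m-k+1$ steps are deleted, and their increments sum to zero. Summing \eqref{step} over these steps gives
\begin{equation}\label{loop}
(m-k+1)\,|\lambda(f')|\le\sum_{t\in B}|D(t)|.
\end{equation}
If $f'$ also preserves ties, the right side is zero. Take $m=k$ and apply Lemma \ref{tilt}(2).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tm1}]
{\bf (a) implies (b).} The inequalities are necessary by Lemma \ref{dual}. Suppose they hold, and let $f$ be any scheme. Adding a constant to all coordinates of $f_i(x_i)$ leaves the integrand in \eqref{profit} unchanged, and profit is positively homogeneous. So we may assume that every $f_i(x_i)$ lies in $[0,1]^{Z_i}$ and has largest coordinate $1$. Lemma \ref{layers} and Fubini's theorem give $\pi(f;\nu)=\int_0^1\pi(f^s;\nu)\,ds$. Each $f^s$ consists of unit bets, so $\pi(f;\nu)\le0$. By Lemma \ref{dual}, $\nu$ is feasible.

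{\bf (b) implies (c).} Take $k=\max_i2^{|Z_i|}$.

{\bf (c) implies (a).} It suffices to prove the last assertion of the theorem. If the exchange property fails, use Lemmas \ref{faces}(1) and \ref{three}. Suppose instead that there is a staircase, say for agents 1 and 2. By Lemma \ref{faces}(2), some $g$ exposes a triple $\omega^r=(a_r,b_r,z)$, $r=1,2,3$, with the $a_r$ distinct and the $b_r$ distinct.

Let $T_1=T_2=\{0,\dots,k\}$. Every other agent $l$ has a single type and the bet $g_l$. Put $u^s=(\lceil s/2\rceil,\lfloor s/2\rfloor,0)$ and
\[
f_1(s)=g_1+\varepsilon\sum_ru^s_r\one_{a_r},\qquad f_2(s)=g_2-\varepsilon\sum_ru^s_r\one_{b_r}.
\]
For small $\varepsilon>0$, the optimal states at the profile $(s,s')$ are the $\omega^r$ that maximize $u^s_r-u^{s'}_r$.

For a scheme $f'$, write $\phi(s)=(f_1'(s)(a_r))_{r}$ and $\psi(s)=(f_2'(s)(b_r))_{r}$. Let $\lambda(f')$ be the first coordinate of $\phi(1)-\phi(0)$ minus the third. Then $\lambda(f)=\varepsilon$. Now let $f'$ preserve ties, and let $\equiv$ denote equality in $\R^3$ modulo constant vectors. The other agents' bets pay the same amount in all three states, so we obtain the following relations.
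\begin{itemize}
\item At $(s,s)$ all three states are tied. Hence $\psi(s)\equiv-\phi(s)$.
\item The vector $u^{s+1}-u^s$ is $(1,0,0)$ for even $s$ and $(0,1,0)$ for odd $s$. At $(s,s+1)$, the states indexed by its two zero coordinates are tied. Hence $\phi(s+1)-\phi(s)\equiv\alpha_s(u^{s+1}-u^s)$ for some $\alpha_s\in\R$.
\item At $(s+2,s)$, the states $\omega^1$ and $\omega^2$ are tied. Hence $\alpha_s=\alpha_{s+1}$.
\end{itemize}
Since $\alpha_0=\lambda(f')$, we have $\phi(s)\equiv\phi(0)+\lambda(f')u^s$ for all $s$. The $k+1$ vectors $u^s$ are distinct modulo constants. If $f'$ is $k$-valued, two of the $\phi(s)$ coincide, and so $\lambda(f')=0$. Lemma \ref{tilt}(2) completes the proof.
\end{proof}

\noindent Remark 1. The proof of (b) applies unchanged to any $(\mu,Q)$. Under (a), therefore, $Q$ is a reduced form for a given, possibly correlated, type prior $\mu$ if and only if $\pi(f;\mu,Q)\le0$ for all schemes of unit bets.

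\medskip
\noindent Remark 2. The negative part does not depend on the tests being linear. Let $\nu$ be $k$-consistent, and divide each $X_i$ into $k$ measurable cells. Apply Lemma \ref{dual} with the cells as types. It shows that the joint probabilities of the cells, together with the mean belief in each cell, are exactly those of some game.

\subsection{Interpretations of Theorem 1}

\noindent{\bf 1. One event per agent.} Let $Z_i=\{0,1\}$, and identify a belief with the probability $x_i\in[0,1]$ that $\omega_i=1$. A bet matters only through its \emph{stake} $g_i(1)-g_i(0)$. A staircase needs three distinct outcomes for two agents, so none exists. The exchange property says that the sets $\{i:\omega_i=1\}$, $\omega\in\Omega$, form a \emph{delta-matroid} \citep{BOU87,CK88}.

\begin{corollary}\label{binary}
Let $Z_i=\{0,1\}$ for all $i$. If $\Omega$ is a delta-matroid, then $\nu\in\Delta([0,1]^n)$ is feasible if and only if
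\begin{equation}\label{signed}
\sum_i\Big(\int_{C_i}x_i\,d\nu_i-\int_{D_i}x_i\,d\nu_i\Big)\le\int\max_{\omega\in\Omega}\sum_i\big(\one_{C_i}(x_i)-\one_{D_i}(x_i)\big)\omega_i\,d\nu(x)
\end{equation}
for all measurable $C_i,D_i\subseteq[0,1]$ with $C_i\cap D_i=\emptyset$. Otherwise there is no $k$ for which $k$-consistency implies feasibility.
\end{corollary}

Here agent $i$ guesses $\{1\}$ on $C_i$, guesses $\{0\}$ on $D_i$, and abstains elsewhere. Subtracting the same constant from both sides turns \eqref{guess} into \eqref{signed}.

Suppose exactly one of the events occurs in each state. The right side of \eqref{signed} is then
\[
\nu(x_i\in C_i\text{ for some }i)-\nu(x_i\in D_i\text{ for all }i).
\]
Taking all $D_i$ empty gives the Border$^*$ inequalities. Taking all $C_i$, and then all $D_i$, equal to $[0,1]$ gives $\sum_i\int x_i\,d\nu_i=1$. Conversely, add the Border$^*$ inequalities for $(C_i)$ and for the complements of $(D_i)$, and subtract this equality. The result is \eqref{signed}. So this case is Theorem 1 of \citet{LA23}.

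For an example with overlapping events, let the agents be the vertices of a graph, let any matching be possible, and let agent $i$ forecast whether she is matched. Switching along the alternating path that starts at $i$ verifies the exchange property \citep{BOU89}. Hence \eqref{signed} characterizes feasibility for every graph.

The triangle gives $\Omega=\{000,110,101,011\}$, the card game of the Introduction. Here it is essential that one agent can use both $C_i$ and $D_i$. Inequality \eqref{signed} says that the expected number of wrong guesses is at least the probability that all three agents guess and their guesses have odd parity. Take the infeasible distribution of the Introduction, and suppose each agent has $C_i$ or $D_i$ empty. If she guesses with probability $p_i=0$, $1/2$ or $1$, she is wrong with probability at least $0$, $1/20$ or $1/2$, respectively. The sum of these three bounds is always at least $p_1p_2p_3$. So every such one-sided test is passed.

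\medskip
\noindent{\bf 2. Two agents.} When $n=2$, the exchange property always holds. For $a\in Z_1$ let $F(a)=\{b:(a,b)\notin\Omega\}$.

\begin{corollary}
Let $n=2$. The equivalent conditions of Theorem \ref{tm1} hold if and only if any two of the sets $F(a)$ are equal or disjoint.
\end{corollary}

\begin{proof}
In a staircase, $b_3\in F(a_1)\cap F(a_2)$ and $b_2\in F(a_1)\setminus F(a_2)$. Conversely, two sets that meet and differ supply such $a_1,a_2,b_2,b_3$. Choosing $b_1$ and $a_3$ with $(a_1,b_1),(a_3,b_3)\in\Omega$ completes a staircase.
\end{proof}

The case in which two agents must receive different objects has $F(a)=\{a\}$. A Border-like theorem for that matching problem is due to \citet{ZH25}.

\medskip
\noindent{\bf 3. A common state.} Suppose every agent forecasts the whole state, so that $\Omega=\{(a,\dots,a):a\in Z\}$ with $|Z|\ge2$. The exchange property fails when $n\ge3$. There is a staircase when $n=2$ and $|Z|\ge3$.

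\begin{corollary}
In the common-state model with $n\ge2$ and $|Z|\ge2$, there is a $k$ for which $k$-consistency implies feasibility if and only if $n=|Z|=2$.
\end{corollary}

The positive case is the theorem of \citet*{DDM95}. In every other case, the no-trade conditions of \citet{ABST21} and \citet{MO20} cannot be restricted to trades with a bounded number of values.

\section{Auctions with General Constraints}

Now let $P\subset\R^n$ be any nonempty polytope of feasible allocations, with one quantity for each bidder. Let $\Omega$ be its vertex set and put $Y_i(\omega)=\omega_i$. The mean of an outcome function is an ex post allocation rule with values in $P$, and $x_i$ is bidder $i$'s interim expected quantity. Bets are real numbers. The direction of an edge $\{\omega,\omega'\}$ is $v=\omega-\omega'$.

\begin{df}
$P$ is \emph{balanced} with weights $w_i^+,w_i^->0$ if both of the following hold.

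(1) Every edge direction has at most two nonzero coordinates.

(2) If an edge direction $v$ has exactly two nonzero coordinates $i,j$, and the edge is exposed by $g$ with $g_i,g_j\ne0$, then $w_i^{\sgn g_i}|v_i|=w_j^{\sgn g_j}|v_j|$.
\end{df}

Condition (2) is a finite system of linear equations in the weights. It asks that the rates at which the edges trade one bidder's quantity against another's be mutually consistent.

\begin{tm}\label{tm2}
If $P$ is balanced with weights $w^\pm_i$, then $\nu\in\Delta(X)$ is feasible if and only if $\pi(f;\nu)\le0$ for all schemes
\[
f_i=w_i^+\one_{C_i}-w_i^-\one_{D_i}
\]
with $C_i,D_i\subseteq X_i$ measurable and disjoint. The same tests, with $C_i,D_i\subseteq T_i$, characterize reduced forms under any given prior. If $P$ is not balanced with any weights, then for every $k\ge2$ there is an infeasible, $k$-consistent product distribution with finite support.
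\end{tm}

The paramodular constraints of \citet*{CKM13} define generalized polymatroids. Their edges are parallel to vectors $\one_i$ or $\one_i-\one_j$, so they are balanced with unit weights. Unit weights also allow the directions $\one_i+\one_j$, which gives the bisubmodular polytopes.

The negative case already occurs for two bidders. The set
\[
\{y\in\R^2_+:y_1+2y_2\le3,\ 2y_1+y_2\le3\}
\]
would require both $w_2^+=2w_1^+$ and $w_1^+=2w_2^+$. It therefore has no Border theorem with a bounded number of stakes.

\section{Independence and Approximation}

In this section each agent has one event. We take $\Omega\subseteq\{0,1\}^n$ and use the scalar coordinates $Y_i(\omega)=\omega_i$, so that a bet is a stake. This changes neither feasibility, nor $k$-consistency, nor the exposed sets.

\subsection{Independence}

As with Border's inequalities, independence reduces the testing sets to intervals.

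\begin{prop}
Let $\Omega$ be a delta-matroid and let $\nu$ be a product. Then $\nu$ is feasible if and only if \eqref{signed} holds for all $D_i=[0,a_i)$ and $C_i=(b_i,1]$ with $0\le a_i\le b_i\le1$.
\end{prop}

\begin{proof}
Take a scheme with stakes in $\{-1,0,1\}$ and fix $f_{-i}$. The function $\psi(y)=\E\,h(y,f_{-i}(x_{-i}))$ is convex, with slopes in $[0,1]$. By independence, the profit equals $\int[f_i(x_i)x_i-\psi(f_i(x_i))]\,d\nu_i$ plus a term that does not involve $f_i$. Put $a_i=\psi(0)-\psi(-1)$ and $b_i=\psi(1)-\psi(0)$. The integrand is maximized by the stake $-1$ below $a_i$, the stake $1$ above $b_i$, and $0$ in between. Making this replacement for each agent in turn does not lower the profit.
\end{proof}

\subsection{Approximation}

Outside delta-matroids, one may ask how much $k$ bets can miss. Recall that $e(\nu)$ is the least value of
\[
\sum_i\E\,\big|x_i-\Pr(\omega_i=1\mid x_i)\big|
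\]
over all ways of coupling $x\sim\nu$ with a state. Let $\delta_k$ be the supremum of $e(\nu)$ over $k$-consistent distributions. Let $\delta_k^{\rm ind}$ be the supremum over $k$-consistent product distributions. For a delta-matroid both vanish when $k\ge3$.

\begin{tm}\label{tm3}
Suppose $\Omega\subseteq\{0,1\}^n$ is not a delta-matroid. There is $c_\Omega>0$ such that for all $k\ge2$,
\[
\frac{c_\Omega}{k}\le\delta_k\le\frac nk\qquad\text{and}\qquad\frac{c_\Omega}{k^2}\le\delta_k^{\rm ind}\le\frac{n}{2(k-1)^2}.
\]
\end{tm}

In particular, these are the rates for any fixed number $n\ge3$ of agents who forecast one common event.

\section{Relation to Literature}

Our starting point is \citet{LA23}, who derived the characterization for disjoint events from Border's theorem and remarked that it extends to several events per agent when all the events are disjoint. Theorem \ref{tm1} allows arbitrary partitions and identifies every case in which a bounded number of bets suffices.

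For reduced forms, Border's theorem has been extended to paramodular constraints by \citet{CKM13}, and to several objects under a total unimodularity condition by \citet{LY23}. \citet{VO11} and \citet{VS22} derive Border-type results from polymatroids and the greedy algorithm, and \citet{GK23} use support functions. Our sufficiency proofs follow this route. \citet{ZH25} solves the matching problem with two agents. He also gives a general necessary and sufficient condition for a Border-like characterization, which requires interim allocations on the boundary of feasibility to be locally greedy. Our criterion is a finite test on the state space alone, and our converse excludes every family of tests with a bounded number of real-valued bets per agent. In a different direction, \citet*{AKS26} reduce the single-object inequalities to a one-parameter family.

For beliefs about a common state, \citet{DDM95} solved the case of two agents and two states. \citet{ABST21} and \citet{MO20} gave the general no-trade conditions. The three-agent example of \citet{ABST21} rules out schemes in which each agent only buys one unit or only sells one unit. It leaves open whether another bounded family suffices. \citet{LA22} and \citet{LL23} obtain inequalities for many states under binary type or support assumptions, which our constructions show cannot simply be dropped. \citet*{GNR15} rule out computationally useful Border theorems in several environments, under complexity assumptions and as the environment grows. Our negative results concern a different notion of simplicity. They are unconditional and hold for each fixed environment.

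Several tools come from polyhedral combinatorics. For binary outcomes, Lemma \ref{faces}(1) is the known description of the edges of delta-matroid polytopes \citep*[see][]{BGW03}, and Lemma \ref{layers} is a form of the greedy theorem of \citet{BOU87} and \citet{CK88}. The weighted layers in Theorem \ref{tm2} are those used for skew bisubmodular functions by \citet*{FTY14}. The progression arguments are discrete versions of Pexider's functional equation, and the one for staircases resembles the chains of triangles in \citet{SH63}. What we add is the staircase criterion, the two dichotomies, and the rates in Theorem \ref{tm3}.

Two problems lie outside our results. We do not fix the prior over states, which the beliefs need not determine when events overlap. We also do not classify models in which one agent reports only the separate probabilities of several overlapping events.

\appendix
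\section{Appendix}

\subsection{Proof of Lemma \ref{dual}}

We use the following case of the minimax theorem of \citet{SI58}. If $K$ and $K'$ are convex subsets of topological vector spaces, $K$ is compact, and $\Phi$ is continuous and affine in each variable, then $\min_K\sup_{K'}\Phi=\sup_{K'}\min_K\Phi$.

Let $K$ be the set of outcome functions modulo null sets. It is closed, bounded and convex in $L^2(\mu;\R^\Omega)$, hence weakly compact. Let $K'$ be the set of schemes with $\|f\|_\infty\le1$, with the uniform norm. Put
\[
\Phi(q,f)=\int\Big[\sum_if_i(t_i)\cdot Q_i(t_i)-\sum_\omega q(\omega\mid t)\langle f(t),\omega\rangle\Big]\,d\mu(t).
\]
Choosing $q(t)$ supported on $M(f(t))$ gives $\min_q\Phi=\pi(f;\mu,Q)$. Conditioning on $t_i$ and choosing signs coordinate by coordinate gives
\[
\sup_f\Phi=\sum_i\int\big\|Q_i(t_i)-\E_q[Y_i\mid t_i]\big\|_1\,d\mu_i.
\]
This proves the first assertion.

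If $e(\nu)=0$, a minimizing $q$ defines a game with prior $\nu$ whose reduced form is the identity. So $\nu$ is feasible. Conversely, in a game that generates $\nu$, the beliefs $x_i=Q_i(t_i)$ satisfy $\E[Y_i\mid x_i]=x_i$ by iterated expectations. The conditional law of the state given $x$ is then an outcome function on $X$ with error zero. \qed

\subsection{Proof of Lemma \ref{faces}}

(1) {\bf Only if.} Let $M(g)=\{\omega,\omega'\}$ and $\gamma_l=g_l(\omega'_l)-g_l(\omega_l)$. Among the coordinates where the states differ, choose $i$ with $|\gamma_i|$ largest. Interchanging the states if necessary, assume $\gamma_i\ge0$. The exchange property gives a state other than $\omega$ that differs from $\omega$ in at most two coordinates. Its payout exceeds that of $\omega$ by $\gamma_i$ or by $\gamma_i+\gamma_j$, and both are nonnegative. This state is optimal, so it is $\omega'$.

{\bf If.} Fix $\omega,\omega'$ and $i$ with $\omega_i\ne\omega'_i$. The bets $\one_{\{\omega_l,\omega'_l\}}$ expose the face whose vertices are the states $\eta$ with $\eta_l\in\{\omega_l,\omega_l'\}$ for all $l$. On this face, $\omega$ does not maximize the linear function $\one\{\eta_i=\omega'_i\}$ of $Y(\eta)$. So some edge of the face leads from $\omega$ to a state $\eta$ with $\eta_i=\omega'_i$. By hypothesis $\eta$ differs from $\omega$ in at most one other coordinate, and there it agrees with $\omega'$.

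(2) {\bf Only if.} In a staircase the $a_r$ are distinct and the $b_r$ are distinct. Indeed, $a_r=a_s$ or $b_r=b_s$ with $r<s$ would put $(a_r,b_s,z)$ in $\Omega$. Set $g_i(a_r)=-r$, $g_j(b_s)=s$ and $g_l(z_l)=0$ for $l\neq i,j$, and give every other outcome the value $-10$. A state that uses one of those other outcomes has a negative payout. A state $(a_r,b_s,z)$ pays $s-r\le0$, with equality only when $r=s$. So $g$ exposes the triple.

{\bf If.} Let $g$ expose the triple, and number it so that $g_i(a_1)\ge g_i(a_2)\ge g_i(a_3)$. For $r<s$, the profile $(a_r,b_s,z)$ pays at least as much as $(a_s,b_s,z)$ and is not in the triple. Hence it is not a state. \qed

\subsection{Proof of Theorem \ref{tm2}}

{\bf The balanced case.} Put $\ell_i(g)=|g_i|/w_i^{\sgn g_i}$, with $\ell_i(g)=0$ when $g_i=0$. Call $g$ regular if the $\ell_i(g)$ are positive and distinct. A regular $g$ exposes no edge. An edge with one nonzero coordinate $i$ would require $g_i=0$. An edge with two would require $|g_iv_i|=|g_jv_j|$, and balance would then give $\ell_i(g)=\ell_j(g)$. Regular profiles form an open set, so the perturbation used in Lemma \ref{layers} shows that each of them exposes a single vertex.

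Fix the signs of the $g_i$ and a strict order of the $\ell_i(g)$. These data define an open convex cone, on which the optimal vertex is locally constant and hence constant. That vertex is optimal on the closure of the cone, and these closures cover $\R^n$. For $s>0$, let
\[
g_i^s=\begin{cases}g_i/\ell_i(g)&\text{if }\ell_i(g)>s,\\0&\text{otherwise.}\end{cases}
\]
Then $g_i^s\in\{-w_i^-,0,w_i^+\}$ and $g=\int_0^\infty g^s\,ds$. Moreover, $g^s$ lies in every one of these closed cones that contains $g$. Hence $h(g)=\int_0^\infty h(g^s)\,ds$, and so
\[
\pi(f;\mu,Q)=\int_0^\infty\pi(f^s;\mu,Q)\,ds
\]
for every scheme $f$. Both characterizations follow from Lemma \ref{dual}.

{\bf The unbalanced case.} If some edge direction has three or more nonzero coordinates, apply Lemma \ref{three}. Otherwise form a directed multigraph on the nodes $(i,\pm)$. Whenever an edge with nonzero direction coordinates $v_i,v_j$ is exposed by some $g$ with $g_i,g_j\ne0$, draw an arc from $(i,\sgn g_i)$ to $(j,\sgn g_j)$ with gain
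\[
|v_i|/|v_j|=|g_j|/|g_i|.
\]
The reverse arc is also present and has the reciprocal gain. If the gains along every closed walk had product one, we could fix one weight in each component and propagate it along the arcs. Then $P$ would be balanced. So some closed walk has product $\kappa\ne1$.

Traverse this walk $k$ times, and let $i_0,\dots,i_J$ be the agents visited. Let $g^l$ be an exposing vector that defines the $l$th arc. Consecutive arcs have the same sign at their common node. We can therefore rescale the $g^l$ by positive numbers so that $g^l_{i_l}=g^{l+1}_{i_l}$ for $1\le l<J$. Put $y_0=g^1_{i_0}$ and $y_l=g^l_{i_l}$ for $l\ge1$. These numbers are nonzero.

Let $T_i=\{g^l_i:1\le l\le J\}$ and $f_i(t_i)=t_i$. Define $\lambda(f')=f'_{i_0}(y_0)/y_0$, so that $\lambda(f)=1$. Each $g^l$ is a type profile at which the ends of the $l$th edge are tied. If $v$ is the direction of that edge and $f'$ preserves ties, then
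\[
f'_{i_{l-1}}(y_{l-1})\,v_{i_{l-1}}+f'_{i_l}(y_l)\,v_{i_l}=0\qquad\text{and}\qquad y_{l-1}v_{i_{l-1}}+y_lv_{i_l}=0.
\]
By induction, $f'_{i_l}(y_l)=\lambda(f')y_l$ for all $l$. In particular this holds at the $k+1$ distinct types $y_0,\kappa y_0,\dots,\kappa^ky_0$ of agent $i_0$. If $f'$ is $k$-valued, it follows that $\lambda(f')=0$. Apply Lemma \ref{tilt}(2). \qed

\subsection{Proof of Theorem \ref{tm3}}

{\bf Upper bounds.} Let $\nu$ be $k$-consistent and $\|f\|_\infty\le1$. By Lemma \ref{dual} it suffices to bound $\pi(f;\nu)$. The integrand in \eqref{profit} is $\min_\omega\sum_if_i(x_i)(x_i-\omega_i)$, which is $1$-Lipschitz in each stake. Divide $[-1,1]$ into $k$ equal intervals and round each stake to the midpoint of its interval. The rounded scheme has nonpositive profit, and each stake moves by at most $1/k$. Hence $\pi(f;\nu)\le n/k$.

Now let $\nu$ be a product and put $\xi_i=f_i(x_i)$. Let $\sigma_i$ be the law of $\xi_i$ plus one half of Lebesgue measure on $[-1,1]$. Give agent $i$ the grid
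\[
y_l=\min\{y\in[-1,1]:\sigma_i([-1,y])\ge2l/(k-1)\},\qquad l=0,\dots,k-1.
\]
It has at most $k$ points and contains $-1$ and $1$. Each open interval $I$ between consecutive grid points satisfies $|I|/2+\Pr(\xi_i\in I)\le2/(k-1)$. Therefore
\begin{equation}\label{grid}
|I|\Pr(\xi_i\in I)\le2/(k-1)^2.
\end{equation}
Round $\xi_i$ to a neighboring grid point $\tilde\xi_i$ so that $\E[\tilde\xi_i\mid x]=\xi_i$, using one independent uniform random variable for each agent. For fixed values of these variables the rounded scheme is $k$-valued, so its average profit is nonpositive. Rounding leaves expected revenue unchanged. Thus
\[
\pi(f;\nu)\le\E\,h(\tilde\xi)-\E\,h(\xi).
\]

Replace the coordinates one at a time. By independence, the $i$th replacement adds $\E\,\psi(\tilde\xi_i)-\E\,\psi(\xi_i)$, where
\[
\psi(y)=\E\,h(\tilde\xi_1,\dots,\tilde\xi_{i-1},y,\xi_{i+1},\dots,\xi_n)
\]
is convex with slopes in $[0,1]$. Let $\beta_I$ be the increase of its slope within $I$, so that $\sum_I\beta_I\le1$. On $I$, the chord of $\psi$ exceeds $\psi$ by at most $|I|\beta_I/4$. By \eqref{grid}, the replacement adds at most $1/(2(k-1)^2)$. Summing over agents gives the bound.

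{\bf Lower bounds.} By Lemma \ref{faces}(1), the construction in the proof of Lemma \ref{three} applies. Take $m=2k$. Let $\mu$ have marginals of full support and give mass $\mu_0$ to each profile in $B$. For $k$-valued $f'$, inequality \eqref{loop} gives
\[
R(f')\ge\frac{\mu_0}2\sum_{t\in B}|D(t)|\ge\frac{\mu_0(k+1)}2\,\lambda(f').
\]
Apply Lemma \ref{tilt}(1) to the functional on the right. We obtain $Q$ for which no $k$-valued scheme is profitable, while
\[
\pi(f;\mu,Q)=\frac{\mu_0(k+1)}2\cdot\frac{c}{2k}>\frac{c\mu_0}4,\qquad\|f\|_\infty\le1.
\]

First take $\mu$ uniform on $T$, so that $\mu_0=1/(4k(2k+1))$. Lemmas \ref{dual} and \ref{tilt}(1) give $\delta_k^{\rm ind}\ge c/(16k(2k+1))$.

Next take $\mu$ uniform on $B$, so that $\mu_0=1/(4k)$. This prior is not a product, so we make sure that different types have different beliefs. Let $Q'$ be the reduced form of the game that chooses $\omega$ with probability $p(t)$ and $\omega'$ otherwise. Then
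\[
Q'_i(t_i)=\omega_i'+v_i\,\E[p\mid t_i].
\]
For different types of one agent, the conditional expectations are different linear functions of $p$. Hence for generic $p\in(0,1)^B$ every $Q_i'$ is injective; agents other than $1,2,3$ have only one type.

Put $Q^\theta=(1-\theta)Q+\theta Q'$. Every $Q_i^\theta$ is injective for all but finitely many $\theta\in(0,1)$. Profit is affine in $Q$, so no $k$-valued scheme is profitable for $Q^\theta$, while $\pi(f;\mu,Q^\theta)>c/(16k)$ for small $\theta$. For such a $\theta$ with injective maps, $\nu=Q^\theta_\#\mu$ is $k$-consistent, and $f$ can be written as a scheme on beliefs with the same profit. Hence $\delta_k\ge c/(16k)$. Both lower bounds hold with $c_\Omega=c/40$. \qed

\begin{thebibliography}{99}

\bibitem[Andreyanov et~al.(2026)Andreyanov, Krasikov, and Suzdaltsev]{AKS26}
P.~Andreyanov, I.~Krasikov, and A.~Suzdaltsev. Reduced forms: Feasibility, extremality, optimality. arXiv:2602.17812, 2026.

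\bibitem[Arieli et~al.(2021)Arieli, Babichenko, Sandomirskiy, and Tamuz]{ABST21}
I.~Arieli, Y.~Babichenko, F.~Sandomirskiy, and O.~Tamuz. Feasible joint posterior beliefs. \emph{Journal of Political Economy}, 129(9):2546--2594, 2021.

\bibitem[Border(1991)]{BO91}
K.~Border. Implementation of reduced form auctions: A geometric approach. \emph{Econometrica}, 59(4):1175--1187, 1991.

\bibitem[Borovik et~al.(2003)Borovik, Gelfand, and White]{BGW03}
A.~Borovik, I.~Gelfand, and N.~White. \emph{Coxeter Matroids}. Birkh\"auser, 2003.

\bibitem[Bouchet(1987)]{BOU87}
A.~Bouchet. Greedy algorithm and symmetric matroids. \emph{Mathematical Programming}, 38:147--159, 1987.

\bibitem[Bouchet(1989)]{BOU89}
A.~Bouchet. Matchings and $\Delta$-matroids. \emph{Discrete Applied Mathematics}, 24:55--62, 1989.

\bibitem[Chandrasekaran and Kabadi(1988)]{CK88}
R.~Chandrasekaran and S.~Kabadi. Pseudomatroids. \emph{Discrete Mathematics}, 71:205--217, 1988.

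\bibitem[Che et~al.(2013)Che, Kim, and Mierendorff]{CKM13}
Y.-K.~Che, J.~Kim, and K.~Mierendorff. Generalized reduced-form auctions: A network-flow approach. \emph{Econometrica}, 81(6):2487--2520, 2013.

\bibitem[Dawid et~al.(1995)Dawid, DeGroot, and Mortera]{DDM95}
A.~P.~Dawid, M.~DeGroot, and J.~Mortera. Coherent combination of experts' opinions. \emph{Test}, 4:263--313, 1995.

\bibitem[Fujishige et~al.(2014)Fujishige, Tanigawa, and Yoshida]{FTY14}
S.~Fujishige, S.~Tanigawa, and Y.~Yoshida. Generalized skew bisubmodularity: A characterization and a min--max theorem. \emph{Discrete Optimization}, 12:1--9, 2014.

\bibitem[Goeree and Kushnir(2023)]{GK23}
J.~Goeree and A.~Kushnir. A geometric approach to mechanism design. \emph{Journal of Political Economy Microeconomics}, 1(2), 2023.

\bibitem[Gopalan et~al.(2015)Gopalan, Nisan, and Roughgarden]{GNR15}
P.~Gopalan, N.~Nisan, and T.~Roughgarden. Public projects, Boolean functions and the borders of Border's theorem. arXiv:1504.07687, 2015.

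\bibitem[Lang(2022)]{LA22}
X.~Lang. Reduced-form allocations with complementarity: A 2-person case. arXiv:2202.06245, 2022.

\bibitem[Lang(2023)]{LA23}
X.~Lang. A belief-based characterization of reduced-form auctions. arXiv:2307.04070, 2023.

\bibitem[Lang and Li(2023)]{LL23}
X.~Lang and J.~Li. Feasible joint posterior beliefs with binary signals. \emph{Economics Letters}, 227:111126, 2023.

\bibitem[Lang and Yang(2023)]{LY23}
X.~Lang and Z.~Yang. Reduced-form allocations for multiple indivisible objects under constraints. Discussion Paper 23/02, University of York, 2023.

\bibitem[Morris(2020)]{MO20}
S.~Morris. No trade and feasible joint posterior beliefs. Working paper, 2020.

\bibitem[Shephard(1963)]{SH63}
G.~C.~Shephard. Decomposable convex polyhedra. \emph{Mathematika}, 10:89--95, 1963.

\bibitem[Sion(1958)]{SI58}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

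\bibitem[Valenzuela-Stookey(2022)]{VS22}
Q.~Valenzuela-Stookey. Greedy allocations and equitable matchings. arXiv:2207.11322, 2022.

\bibitem[Vohra(2011)]{VO11}
R.~Vohra. \emph{Mechanism Design: A Linear Programming Approach}. Cambridge University Press, 2011.

\bibitem[Zheng(2025)]{ZH25}
C.~Z.~Zheng. Locally greedy characterizations of interim allocations. Working paper, University of Western Ontario, 2025.

\end{thebibliography}
\end{document}
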